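\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\lag}[1]{\|#1\|_{\mathrm{lag}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Smeared Fourier Sampling as Spatial Coupling:\\
Recovering I.I.D.\ Wavelet-Sparse Images with an Empty Margin\\ from $(1+\epsilon)K$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sample the Fourier transform of an $n$-pixel image in runs of $L$ consecutive frequencies, placed at random cyclic offsets, and show that this `smearing' acts as spatial coupling. The image is expanded in an orthonormal wavelet basis of fixed depth and filter length. Its coefficients are i.i.d.\ from a known law with finite moments, except in a thin strip of the field of view, where they vanish. Suppose that $K=\Theta(n)$ coefficients are non-zero. For a large enough constant $L$, a message passing decoder reaches any fixed mean squared error from $(1+\epsilon)K$ samples in $\mathcal{O}(n\log n)$ operations, and it is stable under sufficiently small noise. The constant $1$ cannot be lowered in general. Without smearing, the same class of decoders can require order $K\log(n/K)$ samples. Earlier spatially coupled schemes weight or window the signal during acquisition, whereas ours uses plain Fourier samples, as in magnetic resonance imaging (MRI). The proof derives an exact density evolution for smeared samples and builds a decoding wave for it from a Chebyshev filter.
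\end{abstract}

\section{Introduction}

We begin with a sampling game. An image has $n$ pixels, and $K$ of its wavelet coefficients, at random locations, are non-zero. The game has three rules:
\begin{enumerate}[label={R\arabic*)}]
\itemsep0em
\item You choose a length $L$ and a sampling rate. Runs of $L$ consecutive frequencies are then dropped at uniformly random cyclic offsets.
\item You are shown the Fourier transform of the image on these runs. You may not window, modulate or permute the image beforehand.
\item You must estimate the image using a bounded number of Fourier transforms, wavelet transforms and entrywise operations.
\end{enumerate}
As $n\to\infty$ with $K/n$ fixed, there are two questions:
\begin{enumerate}
\itemsep0em
\item How many samples are needed to make the error arbitrarily small?
\item Is anything gained by taking $L>1$?
\end{enumerate}

Rule R1 borrows the `smearing' of Chandrasekher, Ocal and Ramchandran~\cite{COR}. In their work, a wavelet filter spreads each coefficient over a run of aliasing bins. They recover $1$-stage Haar coefficients from $2.63K$ Fourier samples, observe that smearing can improve a threshold, and ask how this gain is related to spatial coupling. Here we apply the same placement rule to the frequencies themselves.

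Rule R2 is the constraint of basic single-coil MRI, and it appears to exclude spatial coupling. A coupled measurement sees one part of the signal, so that decoding can start at a seed and spread. A Fourier sample sees every pixel with the same weight.

Smearing removes this obstacle. From a run of $L$ samples, the decoder can compute $L-2k$ samples of the image multiplied by \emph{any} trigonometric window of degree $k$. It can therefore window after acquisition, with a different window for each pixel and iteration. This costs a fraction $2k/L$ of the samples. In return, a window of degree $k$ can isolate a sliver of width about $1/k^2$ at the edge of a region that is already decoded. The pixels of that sliver are effectively sampled at a rate of order $k^2/L$. When $\sqrt L\ll k\ll L$, the cost is small, the rate at the edge is large, and the edge advances. An empty margin of the field of view serves as the seed, and $(1+\epsilon)K$ samples suffice.

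\begin{table}[h]
\centering
\caption{Sample counts for sparse recovery. The signal models and error criteria differ between rows.}
\begin{tabular}{llll}
\toprule
Method & Measurements & Samples & Guarantee\\
\midrule
$\ell_1$ minimization~\cite{CRT} & Fourier & $\mathcal{O}(K\log n)$ & exact, sparse pixels\\
Peeling~\cite{COR} & Fourier & $2.63K$ & exact, $1$-stage Haar, $K\ll n$\\
Coupled message passing~\cite{DJM} & banded Gaussian & $(1+\epsilon)K$ & mean square, $K=\Theta(n)$\\
Coupled message passing~\cite{JM} & Gabor & $(1+\epsilon)K$ & numerical evidence\\
This paper & Fourier & $(1+\epsilon)K$ & mean square, $K=\Theta(n)$, empty margin\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Threshold saturation was proved for codes by Kudekar, Richardson and Urbanke~\cite{KRU} and brought to compressed sensing in~\cite{KP,KMSSZ}. Donoho, Javanmard and Montanari~\cite{DJM} proved that coupled Gaussian matrices reach the limit of Wu and Verd\'u~\cite{WV} under message passing. Takeuchi~\cite{Tak} treated coupled orthogonally invariant matrices.

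The closest work is that of Javanmard and Montanari~\cite{JM}. They proposed to couple Fourier-type measurements by acquiring Gabor coefficients, and found numerically that the limit is reached. Coupled blocks of Fourier and Hadamard transforms were tested in~\cite{BSK}. These schemes change the measurements, so they break rule R2. We do not analyze them; we prove that their goal can be met with plain samples.

Within rule R2, Prony-type methods recover sparse wavelet expansions from a constant multiple of $K$ samples~\cite{CCS}. Multicoset sampling~\cite{FB} can approach one sample per unknown if each aliasing class is searched exhaustively, at a cost exponential in the size of the class.

Our decoder uses the divergence-free denoisers of Ma and Ping~\cite{MP}, which Millard et al.~\cite{MHMT} applied to MRI with an empirical state evolution. Rigorous state evolutions for Fourier-type matrices appear in~\cite{DSL,WZF,GJKP}. They use random signs or permutations, or a single delocalized matrix, and do not cover our position-dependent windows. We give a direct proof by tree expansion, in the tradition of~\cite{BLM,JP}. Chebyshev windows go back to Dolph~\cite{Dolph}, and the $1/k^2$ resolution of polynomials at an endpoint is classical~\cite{Nevai}.

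\subsection{Main Results and Organization of the Paper}

Our main result is Theorem~\ref{thm:main}. For i.i.d.\ coefficients with a known law and an empty margin, message passing succeeds on sufficiently smeared samples at every rate above the non-atomic mass of that law. Section~\ref{sec:de} describes the decoder and its exact density evolution. Section~\ref{sec:wave} constructs the decoding wave. Section~\ref{sec:wavelets} deduces the count $(1+\epsilon)K$ and shows that smearing is responsible for it. Section~\ref{sec:conc} lists limitations and open problems. The appendices contain the remaining proofs.

\section{Main Results}

Pixels and frequencies are indexed by $G=\mathbb{Z}_N^D$, with $D$ fixed and $n=N^D$. Let $F$ be the unitary Fourier transform and $\mathbf e=(1,0,\dots,0)$. The \emph{position} of $j\in G$ is $s_j=j_1/N$, a point of the circle $[-\frac12,\frac12)$. Integrals over positions are over this circle.

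\begin{definition}\label{def:mask}
In the \emph{smeared sampling ensemble} with smear-length $L$ and rate $\delta$, each frequency is a \emph{start} independently with probability $\beta$, where $1-(1-\beta)^L=\delta$. The sampled set is
\[
\Omega=\{\omega+\ell\mathbf e:\ \omega\text{ is a start},\ 0\le \ell<L\}.
\]
\end{definition}

By Chebyshev's inequality, $|\Omega|=(\delta+o(1))n$ with high probability.

\begin{definition}\label{def:image}
Let $W$ be a unitary matrix such that $W(j,l)=0$ when the cyclic distance from $j$ to $l$ exceeds a constant. Let $\nu$ be a law on $\C$ with variance at most $1$ and all moments finite, and let $0<\gamma\le\frac14$. The image is $x=W^*\alpha$, where the $\alpha(j)$ are independent, $\alpha(j)=0$ in the \emph{margin} $|s_j|<\gamma$, and $\alpha(j)\sim\nu$ elsewhere. We observe $Fx$ on $\Omega$ in i.i.d.\ $\CN(0,\sigma^2)$ noise. The image, the noise and the starts are independent.
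\end{definition}

This covers the identity and every orthonormal wavelet transform with finite filters and a fixed number of stages, each coefficient being stored near its support. Since $FW^*$ is unitary, we may regard the data as noiseless samples of $x'=W^*(\alpha+\zeta)$, where $\zeta$ has i.i.d.\ $\CN(0,\sigma^2)$ entries.

\begin{theorem}\label{thm:main}
In the setting of Definitions~\ref{def:mask} and~\ref{def:image}, suppose that the atoms of $\nu$ have total mass at least $1-\rho$. Let $\rho<\delta<1$ and $\Delta=\delta-\rho$. There is an $L_0$, independent of $W$, such that for each $L\ge L_0$ there are $\sigma_0>0$ and $t_0=\mathcal{O}(L^2/\Delta)$ with the following property. For every $\sigma\in[0,\sigma_0]$, the decoder~\eqref{eq:decoder}, tuned to $\nu$ and $\sigma$, produces estimates $u_t$ with
\[
\lim_{N\to\infty}\frac1n\E\|u_{t_0+t}-\alpha\|^2\le\Big(1-\frac\Delta4\Big)^t+\frac{4\sigma^2}{\Delta}\qquad\text{for every fixed }t\ge0 .
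\]
Once its data-independent parameters are tabulated, each iteration costs $\mathcal{O}(Ln\log n)$ operations. If $\nu$ consists of an atom at $0$ and a part with bounded density, then $L_0$ is polynomial in $1/\Delta$, $1/\gamma$ and the density bound.
\end{theorem}

\subsection{Density Evolution on Smeared Samples}\label{sec:de}

Fix an integer $0\le k<L/2$. We use two subsets of $\Omega$:
\[
\Omega_0=\{\omega+k\mathbf e:\ \omega\text{ is a start}\},\qquad
\Omega_1=\{\omega+\ell\mathbf e:\ \omega\text{ is a start},\ k\le\ell<L-k\}.
\]
Their densities are $\delta_0=\beta$ and $\delta_1=1-(1-\beta)^{L-2k}$. For $m\in\{0,1\}$, let $P_m$ be the orthogonal projection onto the frequencies in $\Omega_m$, and put $\xi_m=1-\mathbf 1_{\Omega_m}/\delta_m$. The field $\xi_m$ is centered and stationary. For $N>2L$, its spectral density
\[
S_m(s)=\sum_{|\ell|<L}\E[\xi_m(\ell\mathbf e)\xi_m(0)]\,e^{2\pi\ii\ell s}
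\]
does not depend on $N$ and satisfies
\begin{equation}\label{eq:S}
S_0\equiv\frac1\beta-1,\qquad S_1\ge0,\qquad\int S_1=\frac1{\delta_1}-1 .
\end{equation}

A \emph{probe} at position $s$ is a pair $(m,h)$, where $m\in\{0,1\}$ and $h(s')=\sum_{|\ell|\le k}h_\ell e^{2\pi\ii\ell s'}$ is a window with $h(s)=1$. A decoder is specified by a probe and a denoiser $\eta_{t,s}:\C\to\C$ for each iteration $t$ and position $s$. It starts from $u_0=\E\alpha$ and computes
\begin{equation}\label{eq:decoder}
v_t(j)=\frac1{\delta_m}\Big[P_m\big(h\cdot(x'-W^*u_t)\big)\Big](j),\qquad
r_t=u_t+Wv_t,\qquad u_{t+1}(j)=\eta_{t,s_j}(r_t(j)).
\end{equation}
Here $(m,h)$ is the probe at $s_j$, and $h$ multiplies pixel $l$ by $h(s_l)$.

Multiplication by $e^{2\pi\ii\ell s}$ shifts frequencies by $\ell\mathbf e$. Hence each of the $2(2k+1)$ vectors $P_m\big(e^{2\pi\ii\ell s}(x'-W^*u_t)\big)$, $|\ell|\le k$, can be computed from the samples in $\Omega$ by a fast Fourier transform. The vector $v_t$ is a pixelwise combination of these, which gives the cost in Theorem~\ref{thm:main}.

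\begin{table}[h]
\centering
\caption{Notation for density evolution}
\begin{tabular}{lp{12.5cm}}
\toprule
$\alpha_s$: & A coefficient at position $s$: zero if $|s|<\gamma$, and of law $\nu$ otherwise\\
$\psi_t(s)$: & Mean square of $u_t-\alpha-\zeta$ at position $s$\\
$\tau_t^2(s)$: & Variance of the aliasing $r_t-\alpha-\zeta$ at position $s$\\
$Z_{t,s}$: & A $\CN(0,\tau_t^2(s)+\sigma^2)$ variable independent of $\alpha_s$\\
\bottomrule
\end{tabular}
\end{table}

The recurrences start from $\psi_0(s)=\operatorname{Var}(\alpha_s)+\sigma^2$. With $(m,h)$ the probe at $s$, they are
\begin{align}
\tau_t^2(s)&=\int S_m(s-s')\,|h(s')|^2\,\psi_t(s')\,ds',\label{eq:tau}\\
\psi_{t+1}(s)&=\sigma^2+\E\,|\eta_{t,s}(\alpha_s+Z_{t,s})-\alpha_s|^2 .\label{eq:psi}
\end{align}
Equation~\eqref{eq:tau} is a spatially coupled recurrence in which the decoder chooses the coupling kernel. The transform $W$ does not appear in it.

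Identify $\C$ with $\mathbb R^2$, and write $\nabla\eta$ for the real $2\times2$ Jacobian. We call a decoder \emph{admissible} if its probes and denoisers do not depend on $N$ and, for each $t$:
\begin{enumerate}[label={A\arabic*)}]
\itemsep0em
\item The index $m$, the coefficients $h_\ell$ and the values $\eta_{t,s}(r)$ are continuous in $s$ outside one finite set. The $h_\ell$, the value $\eta_{t,s}(0)$ and the derivatives of $\eta_{t,s}$ of each positive order are bounded uniformly in $s$.
\item For every $s$, we have $\E\,\eta_{t,s}(\alpha_s+Z_{t,s})=\E\alpha_s$ and $\E\,\nabla\eta_{t,s}(\alpha_s+Z_{t,s})=0$.
\end{enumerate}
Condition A2 takes the place of an Onsager correction. It is satisfied by the \emph{idle} denoiser $\eta_{t,s}\equiv\E\alpha_s$.

\begin{theorem}\label{thm:de}
For every admissible decoder and every fixed $t$,
\[
\lim_{N\to\infty}\frac1n\E\|u_t-\alpha\|^2=\int\psi_t-\sigma^2 .
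\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:de}.
\end{proof}

\subsection{A Decoding Wave for $L$-smearing}\label{sec:wave}

Assume the hypotheses of Theorem~\ref{thm:main}. Put $\rho'=\rho+\Delta/4$, $\delta'=\rho+\Delta/2$, and
\[
\kappa=\frac{\rho'}{1-\rho'},\qquad g=\frac1{\delta'}-1 .
\]
These will bound the gains of the denoising step and of the linear step. We have $\Delta/2\le g\le 2/\Delta$ and
\begin{equation}\label{eq:gain}
1-g\kappa=\frac{\delta'-\rho'}{\delta'(1-\rho')}\ge\frac\Delta4,\qquad
\frac{1+\kappa}{1-g\kappa}=\frac{\delta'}{\delta'-\rho'}\le\frac4\Delta .
\end{equation}
The first lemma provides the gain $\kappa$, but only at low noise.

\begin{lemma}\label{lem:denoise}
There is a $\tau_*>0$ with the following property. Let $0<\bar\tau\le\tau_*$ and $0\le\tau\le\bar\tau$, and let $a\sim\nu$ and $Z\sim\CN(0,\tau^2)$ be independent. Then there is a smooth $\eta$ with
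\[
\E\eta(a+Z)=\E a,\qquad\E\nabla\eta(a+Z)=0,\qquad\E|\eta(a+Z)-a|^2\le\kappa\bar\tau^2 .
\]
It depends continuously on $(\tau,\bar\tau)$ and obeys the bounds in A1 when $\bar\tau$ is bounded away from zero. If $\nu$ consists of an atom at $0$ and a part with bounded density, then $1/\tau_*$ is polynomial in $1/\Delta$ and the density bound.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:denoise}.
\end{proof}

The task is therefore to bring every position down to low noise. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
\begin{equation}\label{eq:w}
y(s)=\frac{2\cos^2\pi s}{\cos^2\pi\gamma}-1,\qquad w(s)=\frac4{1+T_k(y(s))^2}.
\end{equation}
This is the power response of a Chebyshev filter whose stop band is the margin. Outside the margin, $|y|\le1$ and so $w\ge2$. Inside it, $w<2$, with minimum $w(0)$. The next lemma says that, under the error profile $w$, the aliasing can be kept small up to the very edge of the margin.

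\begin{lemma}\label{lem:cheb}
Let $0<w_*\le1$, and suppose that
\begin{equation}\label{eq:cond}
\delta_1\ge\delta',\qquad(k\gamma)^4\ge\frac2{w_*},\qquad\beta k^2\ge\frac{32}{\gamma g w_*^2}.
\end{equation}
Then $w(0)\le w_*/2$ and $|(\log w)'|\le8\pi k^2$. Moreover, at every $s$ with $w(s)<2$ there is a probe $(m,h)$ such that
\[
\int S_m(s-s')\,|h(s')|^2\,w(s')\,ds'\le g\min\{w(s),w_*\}.
\]
These probes can be chosen bounded and piecewise continuous in $s$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cheb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} Take $w_*=\min\{1,\tau_*^2/(2g)\}$ and $k=\lfloor L\Delta/4\rfloor$. By concavity of $\ell\mapsto1-(1-\beta)^\ell$, we have $\delta_1\ge\delta(1-2k/L)\ge\delta'$. Also $\beta\ge\delta/L$, so $\beta k^2$ grows at least linearly in $L$. Thus~\eqref{eq:cond} holds for all $L\ge L_0$, where $L_0$ is polynomial in $1/\Delta$, $1/\gamma$ and $1/\tau_*$.

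Put $\theta=(3+g\kappa)/4$, so that $\frac34\le\theta\le1-\Delta/16$. Choose $\sigma_0>0$ with
\begin{equation}\label{eq:sigma}
\sigma_0^2\le\tfrac12\min\{1,\tau_*^2\},\qquad(1+\kappa)\sigma_0^2\le(\theta-g\kappa)\,w(0).
\end{equation}

\emph{The sweep.} Let $d=\log(1/\theta)/(8\pi k^2)$ and $t_0=\lceil1/d\rceil=\mathcal{O}(L^2/\Delta)$. Define
\[
w_t(s)=\min_{i\in\{0,\dots,t\}}w(s-id).
\]
We choose the decoder so that $\psi_t\le w_t$ for all $t\le t_0$. This holds for $t=0$, since $\psi_0=\sigma^2\le w(0)$ in the margin and $\psi_0\le\frac32$ outside it. Suppose that it holds for $t$, and fix $s$.

If $s$ is in the margin or $w_t(s)\ge2$, use the idle denoiser and the probe $m=1$, $h\equiv1$. Then $\psi_{t+1}(s)=\sigma^2$ or $\psi_{t+1}(s)\le\frac32$, respectively. In both cases $\psi_{t+1}(s)\le\theta w_t(s)$.

Otherwise, let $i$ be the least index attaining the minimum in $w_t(s)$. We have $\psi_t\le w(\cdot-id)$ everywhere. The probe of Lemma~\ref{lem:cheb}, translated by $id$, therefore gives $\tau_t^2(s)\le g\min\{w_t(s),w_*\}$. Use the denoiser of Lemma~\ref{lem:denoise} with
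\[
\tau^2=\tau_t^2(s)+\sigma^2,\qquad\bar\tau^2=g\min\{w_t(s),w_*\}+\sigma^2\le\tau_*^2 .
\]
By~\eqref{eq:psi} and~\eqref{eq:sigma}, $\psi_{t+1}(s)\le g\kappa\,w_t(s)+(1+\kappa)\sigma^2\le\theta w_t(s)$.

A translation by at most $d$ changes $w$ by a factor of at most $1/\theta$. Hence $\theta w_t\le w_{t+1}$, which completes the induction. Every position lies within $d$ of some $id$ with $i\le t_0$, so
\[
\psi_{t_0}\le w(0)/\theta\le w_* .
\]

\emph{Contraction.} From now on use $m=1$ and $h\equiv1$ everywhere, and idle only in the margin. Suppose that $\psi_t\le c$ for a constant $0<c\le w_*$. Then $\tau_t^2\le gc$ by~\eqref{eq:S}. Lemma~\ref{lem:denoise} with $\bar\tau^2=gc+\sigma^2$ gives $\psi_{t+1}\le g\kappa c+(1+\kappa)\sigma^2$, which is again at most $w_*$ by~\eqref{eq:sigma}. Iterating and using~\eqref{eq:gain},
\[
\psi_{t_0+t}\le(1-\Delta/4)^t+4\sigma^2/\Delta .
\]

Since $w$ is a non-constant rational trigonometric function, the choices above switch at only finitely many positions in each iteration. Also, $\bar\tau$ is bounded away from zero in each iteration. So the decoder is admissible, and Theorem~\ref{thm:de} finishes the proof.
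\end{proof}

\section{Consequences for Recovery of Sparse Wavelet Representations}\label{sec:wavelets}

In MRI, consecutive frequencies along one axis are what a readout collects. The margin asks only that the field of view be slightly wider than the object along that axis, which amounts to a slightly finer frequency grid.

Let a coefficient of law $\nu$ be non-zero with probability $\rho\in(0,1)$. With high probability, the number of non-zero coefficients is then $K=(\rho(1-2\gamma)+o(1))n$.

\begin{corollary}
Let $0<\epsilon<1$, and consider Definition~\ref{def:image} with such a law, $\gamma\le\epsilon/8$ and $\sigma=0$. There is a smeared sampling ensemble that has at most $(1+\epsilon)K$ samples with high probability, and from which the image can be recovered to any fixed mean squared error per pixel, for large $N$, in $\mathcal{O}(n\log n)$ operations.
\end{corollary}
\begin{proof}
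Apply Theorem~\ref{thm:main} with $\delta=\min\{(1+\epsilon/3)\rho,(1+\rho)/2\}$. We have $1+\epsilon/3<(1+\epsilon)(1-2\gamma)$, and $W$ preserves the error.
\end{proof}

The constant $1$ is optimal. Suppose that the non-zero values are $\CN(0,1)$, and reveal the support to the decoder. Any $M<K$ non-adaptive linear measurements leave $K-M$ independent Gaussian directions unobserved. The total squared error is then at least $K-M$ in expectation.

The margin alone does not produce the gain. Without smearing, the same class of decoders can need order $K\log(n/K)$ samples.

\begin{lemma}
Let $L=1$, $\sigma=0$ and $\rho\le1/25$, and let the non-zero values be uniform on the unit disk. If $\delta\le\frac1{64}\rho\log(1/\rho)$, then every admissible decoder has limiting mean squared error at least $\rho/8$ at every iteration.
\end{lemma}
\begin{proof}
We show that $\psi_t\ge\rho/4$ outside the margin, where $\psi_0=\rho/2$. Since $k=0$, equation~\eqref{eq:tau} and the induction hypothesis give
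\[
\tau_t^2=\Big(\frac1\delta-1\Big)\int\psi_t\ge\frac\rho{16\delta}\ge\frac4{\log(1/\rho)} .
\]
Let $a\sim\nu$, let $Z\sim\CN(0,\tau_t^2)$ have density $p$, and let $b,b'$ be independent and uniform on the disk. The density of $a+Z$ is at least $(1-\rho)p$. Hence
\[
\E\big|\E[a\mid a+Z]\big|^2\le\int_\C\frac{\rho^2\,|\E[b\,p(r-b)]|^2}{(1-\rho)p(r)}\,dr
=\frac{\rho^2}{1-\rho}\E\Big[b\,\overline{b'}e^{2\operatorname{Re}(b\overline{b'})/\tau_t^2}\Big]\le\frac{\rho^{3/2}}{1-\rho}\le\frac\rho4 .
\]
Every denoiser therefore has error at least $\rho/2-\rho/4$. Now apply Theorem~\ref{thm:de}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For i.i.d.\ coefficients and a thin empty margin, the sampling game can be won with $(1+\epsilon)K$ samples. The reason is that smearing in frequency lets the decoder impose spatial coupling on the image. This gives one precise form of the connection asked for in~\cite{COR}, although for a different ensemble from theirs.

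The result is asymptotic. Our $L_0$ is far from practical, and our $\sigma_0$ is exponentially small in $L$. Optimizing the probes in~\eqref{eq:tau} at moderate $L$ is a natural next step. We also do not obtain the exact recovery or the sublinear running time of~\cite{COR}. Finally, the sparsity of natural images varies between subbands and across the field of view. Whether $(1+\epsilon)K$ smeared samples suffice in that case remains open.

\appendix
\section{Proofs for the Decoding Wave}

\subsection{Proof of Lemma~\ref{lem:denoise}}\label{app:denoise}

Choose a finite set $\mathcal A$ of atoms with $\nu(\mathcal A)=1-\rho_1$, where $\rho_1\le\rho+\Delta/8$. Note that $1-\rho_1\ge\Delta/2$. Let $\varepsilon=c\Delta^4$ for a small absolute constant $c$. Choose $\tau_*$ so that the points of $\mathcal A$ are more than $4\tau_*/\varepsilon$ apart and
\[
\nu\{a:\ 0<\operatorname{dist}(a,\mathcal A)\le3\tau_*/\varepsilon\}\le\varepsilon^4 .
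\]
For a single atom and a density bounded by $M$, we may take $\tau_*=\varepsilon^3/\sqrt{9\pi M}$.

Fix a smooth $\phi:\C\to[0,1]$ that equals $1$ on $|r|\le1$ and $0$ on $|r|\ge2$. With $\lambda=\bar\tau/\varepsilon$, set
\[
q(r)=\sum_{b\in\mathcal A}(r-b)\,\phi\Big(\frac{r-b}\lambda\Big),\qquad
B=\E\nabla q(a+Z),\qquad
\eta(r)=r-B^{-1}\big(q(r)-\E q(a+Z)\big).
\]
The summands of $q$ have disjoint supports, so $|q|\le2\lambda$ and $\|\nabla q\|=\mathcal{O}(1)$.

Consider the event that $|Z|>\lambda$ or $0<\operatorname{dist}(a,\mathcal A)\le3\lambda$. It has probability at most $3\varepsilon^4$, because $\E|Z|^4\le2\bar\tau^4$. Outside it, $q(a+Z)=\mathbf 1_{\mathcal A}(a)Z$ and $\nabla q(a+Z)=\mathbf 1_{\mathcal A}(a)I$. By H\"older's inequality,
\[
B=(1-\rho_1)I+\mathcal{O}(\varepsilon^4),\qquad\|q(a+Z)-\mathbf 1_{\mathcal A}(a)Z\|_{L^2}=\mathcal{O}(\varepsilon\bar\tau).
\]
In particular, $\|B^{-1}\|=\mathcal{O}(1/\Delta)$. The two identities and the regularity of $\eta$ now follow from its definition. Finally,
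\[
\eta(a+Z)-a=\Big(1-\frac{\mathbf 1_{\mathcal A}(a)}{1-\rho_1}\Big)Z+\mathcal{O}(\varepsilon\bar\tau/\Delta^2)\quad\text{in }L^2 .
\]
The first term has second moment $\tau^2\rho_1/(1-\rho_1)\le(\kappa-\Delta/8)\bar\tau^2$. Since $\kappa=\mathcal{O}(1/\Delta)$, the error term adds at most $\Delta\bar\tau^2/8$ when $c$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

We use two facts about Chebyshev polynomials:
\begin{equation}\label{eq:markov}
|T_k'(y)|\le k^2\max\{1,|T_k(y)|\}\quad(y\ge-1),\qquad T_k'(y)\ge k^2\quad(y\ge1).
\end{equation}
On $[-1,1]$ the first is Markov's inequality. On $[1,\infty)$, the ratio $T_k'/T_k$ decreases, $T_k'$ increases, and both equal $k^2$ at $1$. Since $|y'|\le4\pi$, we obtain $|(\log w)'|\le8\pi k^2$. We also see that $\Theta=\arctan T_k$ is $k^2$-Lipschitz on $[-1,\infty)$.

For $s\in[\gamma/2,\gamma]$ and $s'\in[0,\frac12]$,
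\begin{equation}\label{eq:slope}
|y(s')-y(s)|\ge2\,|\sin\pi(s'-s)|\,\sin\pi(s'+s)\ge4\gamma|s'-s| .
\end{equation}
Thus $y(\gamma/2)\ge1+2\gamma^2$. For $|s|\le\gamma/2$ it follows that $T_k(y(s))\ge2k^2\gamma^2$, and so
\begin{equation}\label{eq:deep}
w(s)\le(k\gamma)^{-4}\le w_*/2 .
\end{equation}
It remains to construct the probes. There are two cases.

\emph{Behind the edge: $w(s)\le w_*$.} Take $m=1$ and
\[
h(s')=\frac{1+\ii T_k(y(s'))}{1+\ii T_k(y(s))}.
\]
This is a window of degree $k$, because $y$ is a trigonometric polynomial of degree one. It satisfies $|h(s')|^2w(s')=w(s)$ for every $s'$. By~\eqref{eq:S}, the integral equals $(1/\delta_1-1)w(s)\le g\,w(s)$.

\emph{At the edge: $w_*<w(s)<2$.} By~\eqref{eq:deep} and symmetry we may assume that $s\in[\gamma/2,\gamma]$. Write $y_0=y(s)\ge1$ and $y=y(s')$. Take $m=0$ and
\[
h(s')=\frac{T_k(y)-T_k(y_0)}{(y-y_0)\,T_k'(y_0)} .
\]
This is a polynomial of degree $k-1$ in $y$, and $h(s)=1$. The identity
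\[
(T_k(y)-T_k(y_0))^2=(1+T_k(y)^2)(1+T_k(y_0)^2)\sin^2(\Theta(y)-\Theta(y_0)),
\]
together with~\eqref{eq:markov}, gives
\[
|h(s')|^2w(s')\le\frac{16}{w(s)\,k^4}\min\{k^4,(y-y_0)^{-2}\}.
\]
By~\eqref{eq:slope} and the evenness of $y$, the minimum integrates to at most
\[
2\int_{\mathbb R}\min\{k^4,(4\gamma v)^{-2}\}\,dv=\frac{2k^2}\gamma .
\]
Since $S_0\le1/\beta$, the integral in the lemma is at most $32/(\beta k^2\gamma w_*)\le gw_*$.

In both cases the coefficients of $h$ are bounded and continuous in $s$. \qed

\section{Proof of Theorem~\ref{thm:de}}\label{app:de}

Constants in this appendix may depend on the decoder and on $t$, but not on $N$. By the \emph{mask} we mean the set of starts. Write $\chi_j=(\alpha(j),\zeta(j))$, $f_t=u_t-\alpha-\zeta$ and $z_t=r_t-\alpha-\zeta$. The operator $I-P_m/\delta_m$ is convolution with
\[
X_m(a)=\frac1n\sum_\omega\xi_m(\omega)e^{2\pi\ii\,\omega\cdot a/N}.
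\]
Let $(m_j,h^j)$ be the probe at $s_j$ in iteration $t$. Because $h^j(s_j)=1$, the decoder takes the form
\begin{equation}\label{eq:iter}
z_t=A_tf_t,\qquad f_{t+1}(j)=\Phi_{t,s_j}(\chi_j,z_t(j)),
\end{equation}
where
\[
A_t=WB_tW^*,\qquad B_t(j,l)=X_{m_j}(j-l)\,h^j(s_l),\qquad\Phi_{t,s}((a,b),z)=\eta_{t,s}(a+b+z)-a-b .
\]
We first study the matrices $A_t$. We then show that, for polynomial nonlinearities, reusing the mask has the same effect as drawing a new one. The theorem follows by approximation.

\subsection{The Linear Step}

\begin{lemma}\label{lem:cum}
We have $\E A_t=0$ and $\|A_t\|\le C$. For $p\ge2$, a joint cumulant of real or imaginary parts of $A_{t_1}(j_1,l_1),\dots,A_{t_p}(j_p,l_p)$ is $\mathcal{O}(n^{1-p})$. It vanishes unless $\sum_i\pm(j_i-l_i)$ lies within a bounded distance of $0$ for some choice of signs.
\end{lemma}
\begin{proof}
The matrix $B_t$ is a sum of $\mathcal{O}(k)$ terms of the form $D(I-P_m/\delta_m)D'$, with $D$ and $D'$ bounded deterministic diagonal matrices. This gives the first two claims.

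Expand the joint cumulant of $X_{m_1}(a_1),\dots,X_{m_p}(a_p)$ as a sum over $\omega_1,\dots,\omega_p$. The cumulant of the $\xi_{m_i}(\omega_i)$ is bounded, and it vanishes unless all the $\omega_i$ lie within $pL$ of $\omega_1$. So the total is $\mathcal{O}(n^{1-p})$. By invariance under a common shift of the $\omega_i$, the total vanishes unless $\sum_ia_i=0$.

Finally, $\overline{X_m(a)}=X_m(-a)$. Since $W$ is banded, $A_t(j,l)$ is a bounded linear combination of the $X_m(j-l+b)$ with $b$ bounded.
\end{proof}

For a matrix $M$, let $\lag M=\max_{b\in G}\frac1n\sum_j|M(j,j+b)|$. Let $\diag\psi$ be the diagonal matrix with entries $\psi(s_j)$. We call a random vector $f$ \emph{$\varepsilon$-white with profile $\psi$} if
\[
\limsup_{N\to\infty}\Big(\lag{\E ff^*-\diag\psi}+\frac1{n^2}\sum_{l,l'}|\E f(l)f(l')|\Big)\le\varepsilon .
\]
Let $A_t'$ be defined like $A_t$, but from a new mask independent of everything else.

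\begin{lemma}\label{lem:white}
Let $f$ be $\varepsilon$-white with profile $\psi_t$, where $\varepsilon\le1$, and let $z'=A_t'f$. Then, with $C$ independent of $f$ and $\varepsilon$,
\[
\limsup_{N\to\infty}\Big(\lag{\E z'z'^*-\diag\tau_t^2}+\lag{\E z'z'^{\mathsf T}}\Big)\le C\varepsilon,\qquad
\limsup_{N\to\infty}\max_j\E|z'(j)|^2\le C .
\]
\end{lemma}
\begin{proof}
By A1 and induction, $\psi_t$ and $\tau_t^2$ are bounded and continuous outside a finite set. For any such function $\psi$ and any fixed $b$, we have $\frac1n\sum_j|\psi(s_j)-\psi(s_{j+b})|\to0$. Since $W$ is unitary and banded, conjugation by $W$ or $W^*$ therefore moves $\diag\psi$ by $o(1)$ in $\lag\cdot$. Such a conjugation also increases $\lag\cdot$, and the largest entry of a matrix, by at most a constant factor.

For the claims about $\E z'z'^*$, it thus suffices to study the map $M\mapsto\E B_tMB_t^*$. By the previous proof, $\E X_m(a)\overline{X_{m'}(a')}$ vanishes for $a\ne a'$ and is $\mathcal{O}(1/n)$ otherwise. Hence
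\[
(\E B_tMB_t^*)(j,l)=\sum_a\E\big[X_{m_j}(a)\overline{X_{m_l}(a)}\big]\,h^j(s_{j-a})\,\overline{h^l(s_{l-a})}\,M(j-a,l-a).
\]
Every entry is at most $C\lag M$ in modulus. For $M=\diag\psi_t$, the result is diagonal. Since $\E|X_m(a)|^2=S_m(s_a)/n$, its entries are Riemann sums for~\eqref{eq:tau}. They converge uniformly in $j$, because $\psi_t$ is multiplied by trigonometric polynomials with bounded degree and coefficients.

Next, $\E A_t(j,l)A_t(j+b,l')$ is $\mathcal{O}(1/n)$, and it vanishes unless $2j+b-l-l'$ is bounded. For given $b$, $l$ and $l'$, this leaves $\mathcal{O}(1)$ values of $j$. Therefore $\lag{\E z'z'^{\mathsf T}}\le Cn^{-2}\sum_{l,l'}|\E f(l)f(l')|$.
\end{proof}

\subsection{A Lemma on Trees}

Consider a rooted tree with a family of disjoint sets of edges, called \emph{blocks}, each of size at least two. A set of edges is \emph{closed} if it is a union of blocks. A \emph{twin} is a block of two sibling edges such that the (possibly empty) set of all edges below them is closed. Paths have at least one edge.

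\begin{lemma}\label{lem:tree}
Suppose that the tree has an edge, and that every non-root vertex with at most one child is an end of a closed path. Then there is a twin.
\end{lemma}
\begin{proof}
We induct on the number of edges. In a smaller tree we keep only the blocks that it contains. There is a leaf, so there is a minimal closed path $Q$. By minimality, any closed path that shares an edge with $Q$ contains $Q$.

Suppose first that $Q$ has an interior vertex $v$ whose parent edge is in $Q$. Delete the edges of $Q$, and let $\mathcal S$ be the component of $v$, rooted at $v$. A path that starts in $\mathcal S$ and leaves it uses exactly one of the two edges of $Q$ at $v$, so it is not closed. If $\mathcal S$ had no edge, then $v$ would have one child and would violate the hypothesis. So $\mathcal S$ has an edge and satisfies the hypothesis. By induction it has a twin, which is also a twin of the original tree.

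Otherwise, $Q$ consists of two sibling edges, and they form a block. Let $\mathcal S$ be the tree obtained from the two subtrees below $Q$ by merging their roots. A closed path starting in these subtrees contains both edges of $Q$ or neither, so it stays within $Q$ and the two subtrees. Removing $Q$ from such paths shows that every non-root vertex of $\mathcal S$ with at most one child is an end of a closed path in $\mathcal S$.

Now delete from $\mathcal S$ every twin at its root, together with everything below it. A closed path starting at a remaining non-root vertex cannot enter a deleted part, since it would use only one edge of a twin. If an edge remains, induction gives a twin. That twin is not at the root of $\mathcal S$, so it is a twin of the original tree. If no edge remains, then the edge set of $\mathcal S$ is closed, and $Q$ is a twin.
\end{proof}

\subsection{Polynomial Iterations}

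We define an auxiliary iteration. Put $\tilde f_0=f_0$, $\tilde z_t=A_t\tilde f_t$ and $\tilde z_t'=A_t'\tilde f_t$. Let $Y_1,\dots,Y_p$ be real coordinates of $\tilde z_t$, with repetition allowed, and let $Y_1',\dots,Y_p'$ be the same coordinates of $\tilde z_t'$. Their Wick product is
\begin{equation}\label{eq:wick}
{:}Y_1\cdots Y_p{:}=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{i,i'\}\in\mathcal M}\E[Y_i'Y_{i'}']\prod_{i\text{ unmatched}}Y_i ,
\end{equation}
where $\mathcal M$ runs over the partial matchings of $\{1,\dots,p\}$. With $\mu\in\mathbb N^2$ a multi-index for the real and imaginary parts, set
\begin{equation}\label{eq:poly}
\tilde f_{t+1}(j)=\sum_{|\mu|\le R_t}c_{t,\mu}(s_j,\chi_j)\,{:}\tilde z_t(j)^\mu{:}\ .
\end{equation}
We assume that each moment of $c_{t,\mu}(s_j,\chi_j)$ is bounded uniformly in $j$ and $N$, and that
\begin{equation}\label{eq:center}
\E\,c_{t,\mu}(s_j,\chi_j)=0\qquad\text{for }|\mu|\le1 .
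\end{equation}
Note that $f_0(j)$ is also a centered function of $\chi_j$.

\begin{lemma}\label{lem:wick}
The covariances in~\eqref{eq:wick} are bounded. Let $p\ge1$, let $Y_1,\dots,Y_p$ be real coordinates of $(\tilde z_t(j),\tilde z_t(l))$, and let $\varphi(\chi_j,\chi_l)$ have bounded moments. Then, uniformly in $j$ and $l$,
\[
\E\big[\varphi(\chi_j,\chi_l)\,{:}Y_1\cdots Y_p{:}\big]=\mathcal{O}(1/n).
\]
\end{lemma}
\begin{proof}
\emph{Expansion.} Expand recursively by~\eqref{eq:wick} and~\eqref{eq:poly}, including inside the covariances. This gives a bounded number of terms, each described by a rooted tree:
\begin{itemize}
\itemsep0em
\item The root occupies the sites $j$ and $l$, carries $\varphi$, and has $p$ children.
\item Every other vertex occupies one site, which is summed over $G$. It carries a real coordinate of $f_0$, or of some $c_{t',\mu}$ with $|\mu|$ equal to its number of children.
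\item Each edge $e$ carries, up to sign, the real or imaginary part of an entry of some $A_{t'}$. The row is a site of the parent and the column is the site of the child. Let $a_e$ be their difference.
\end{itemize}
Each term also has a set $\mathcal M$ of disjoint pairs of sibling edges, and a sign $(-1)^{|\mathcal M|}$. Since $Y_i$ and $Y_i'$ expand into the same trees, every such set $\mathcal M$ occurs exactly once for each decorated tree.

A pair in $\mathcal M$ stands for an expectation, which we represent by independent copies. The two edges of the pair use their own copy of the mask. The part of the tree below them uses a further copy of the mask and of $\chi$, down to the next pairs of $\mathcal M$.

Take the expectation over the masks by the moment--cumulant formula. This gives a sum over partitions $\pi$ of the edges into blocks. There are no singletons, since $\E A_{t'}=0$. Each block must use a single copy of the mask, and this says exactly that every pair of $\mathcal M$ is a twin of $\pi$.

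\emph{Size of a term.} By Lemma~\ref{lem:cum}, the product of the cumulants is at most a constant times a sum of boundedly many functions
\[
\prod_{E\in\pi}n^{1-|E|}\,\mathbf 1\Big\{\sum_{e\in E}\pm a_e=b_E\Big\},
\]
each with fixed signs and fixed $b_E$. Each such function is a probability distribution on the choices of sites. By H\"older's inequality, every term is therefore $\mathcal{O}(1)$. The same expansion shows that the covariances are bounded.

Under any of these distributions, different blocks are independent, and the $a_e$ in a proper subset of a block are independent and uniform. This has the following consequence.
\begin{quote}
$(*)$ If the path between two vertices is not closed, they share a site with probability $\mathcal{O}(1/n)$.
\end{quote}

\emph{Cancellation.} If two vertices use different copies of $\chi$, the path between them contains exactly one edge of some pair in $\mathcal M$. That path is not closed. By $(*)$ and the independence of the $\chi_j$, we may replace all copies of $\chi$ by a single one, at a cost of $\mathcal{O}(1/n)$.

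The term now depends on $\mathcal M$ only through its sign. For a fixed tree and a fixed $\pi$, the set $\mathcal M$ runs over all sets of twins of $\pi$. The signs therefore cancel unless $\pi$ has no twin.

If $\pi$ has no twin, Lemma~\ref{lem:tree} gives a non-root vertex with at most one child that is not an end of any closed path. By $(*)$, it is alone at its site except with probability $\mathcal{O}(1/n)$. When it is alone, its factor is independent of the others, and it has mean zero by~\eqref{eq:center}. So the term is $\mathcal{O}(1/n)$.
\end{proof}

Wick products span the polynomials, and those of positive degree have mean zero under the centered Gaussian law with the covariance used to define them. Lemma~\ref{lem:wick} therefore has the following consequence.
\begin{quote}
$(**)$ In the expectation of a test function of $(\chi_j,\chi_l,\tilde z_t(j),\tilde z_t(l))$, we may replace $\tilde z_t$ by a centered Gaussian vector that is independent of $\chi$ and has the real covariance of $\tilde z_t'$. The error is $o(1)$, uniformly in $j$ and $l$.
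\end{quote}
This is immediate for functions $\varphi(\chi_j,\chi_l)$ times polynomials in $\tilde z_t$. It also holds uniformly over any family of test functions that is equicontinuous on compact sets and has uniform polynomial growth. Indeed, along any sequence of sites, pass to a subsequence on which the covariances converge and the law of $(\chi_j,\chi_l)$ is fixed. The method of moments, with bounded non-negative weights $\varphi$, gives joint convergence in law. The bounded moments give uniform integrability.

\subsection{Approximation}

We prove the following claim by induction on $t$. For every $\varepsilon>0$, the iteration~\eqref{eq:poly} can be chosen so that $\tilde f_t$ is $\varepsilon$-white with profile $\psi_t$ and
\[
\limsup_{N\to\infty}\frac1n\E\|f_t-\tilde f_t\|^2\le\varepsilon .
\]
For $t=0$, both the claim and the theorem hold because the entries of $f_0$ are independent and centered.

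For the inductive step, let $\chi$ have the law of $\chi_j$ at position $s$, and let $\Gamma_s\sim\CN(0,\tau_t^2(s))$ be independent of it. Define
\[
c_{t,\mu}(s,\chi)=\frac1{\mu!}\,\E\big[\partial_z^\mu\Phi_{t,s}(\chi,\Gamma_s)\,\big|\,\chi\big].
\]
Condition A1 gives the moment bounds, and A2 gives~\eqref{eq:center}. For a $2\times2$ covariance matrix $\Sigma$, let $\Phi_s^{R,\Sigma}(\chi,z)$ be the polynomial in~\eqref{eq:poly} of degree $R$, with the Wick products formed from $\Sigma$.

When $\Sigma=\frac12\tau_t^2(s)I$, this polynomial is the Hermite expansion of $\Phi_{t,s}(\chi,\cdot)$ truncated at degree $R$. The gradient of $\Phi_{t,s}$ is bounded, so for this $\Sigma$,
\begin{equation}\label{eq:hermite}
\E\,\Phi_s^{R,\Sigma}(\chi,\Gamma_s)=0,\qquad\E\big|\Phi_{t,s}(\chi,\Gamma_s)-\Phi_s^{R,\Sigma}(\chi,\Gamma_s)\big|^2\le C/R .
\end{equation}
By A2 and Gaussian integration by parts, the error of the denoiser is uncorrelated with $\zeta$. Hence $\E|\Phi_{t,s}(\chi,\Gamma_s)|^2=\psi_{t+1}(s)$.

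Fix $R_t=R$, and apply the induction hypothesis with a tolerance $\varepsilon'\le1$. We evaluate averages over $j$ of expectations at the sites $j$ and $j+b$ in two steps. First, $(**)$ replaces $\tilde z_t$ by a Gaussian vector. Second, Lemma~\ref{lem:white} identifies its covariance: on average over $j$, and uniformly in $b$, it is within $C\varepsilon'+o(1)$ of the covariance of $(\Gamma_{s_j},\Gamma_{s_{j+b}})$. Here the two variables are taken independent when $b\ne0$ and equal when $b=0$.

Lemma~\ref{lem:white} also keeps the covariances in a bounded set that does not depend on $\varepsilon'$. For fixed $R$, the Gaussian expectations involved are uniformly continuous on that set. With~\eqref{eq:hermite}, we conclude that $\tilde f_{t+1}$ is $(C/R+\varepsilon'')$-white with profile $\psi_{t+1}$, and that
\[
\limsup_{N\to\infty}\frac1n\sum_j\E\big|\Phi_{t,s_j}(\chi_j,\tilde z_t(j))-\tilde f_{t+1}(j)\big|^2\le C/R+\varepsilon'' .
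\]
Here $\varepsilon''\to0$ as $\varepsilon'\to0$ with $R$ fixed. Since $\Phi_{t,s}$ is Lipschitz and $\|A_t\|\le C$, equation~\eqref{eq:iter} also gives
\begin{equation}\label{eq:lip}
\sum_j\big|f_{t+1}(j)-\Phi_{t,s_j}(\chi_j,\tilde z_t(j))\big|^2\le C\|f_t-\tilde f_t\|^2 .
\end{equation}
Taking $R$ large and then $\varepsilon'$ small completes the induction.

Finally, $u_{t+1}-\alpha=f_{t+1}+\zeta$. Apply the same two steps to the test function $|\Phi_{t,s_j}(\chi_j,z)+\zeta(j)|^2$, whose expectation at $z=\Gamma_{s_j}$ is $\psi_{t+1}(s_j)-\sigma^2$ by~\eqref{eq:psi}. Using~\eqref{eq:lip} and letting $\varepsilon'\to0$, we obtain
\[
\lim_{N\to\infty}\frac1n\E\|u_{t+1}-\alpha\|^2=\int\psi_{t+1}-\sigma^2 .
\]
This proves the theorem. \qed

\end{document}
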